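# THE CONJUGATE GRADIENT RATE OF THE BEST PRECONDITIONER IN A LINEAR FAMILY, AT AN ADDITIVE COST

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider an arbitrary sequence of symmetric positive definite linear systems with known spectral bounds, and a family of preconditioners that depends linearly on $d$ parameters. Suppose that one unknown parameter vector, whose norm has a known bound, places the spectrum of the $k$th preconditioned matrix in $[1/\kappa_k,1]$ for every $k$. We define a deterministic conjugate gradient method that updates its preconditioner after each matrix-vector product. If the $\kappa_k$ are known, then in exact arithmetic it attains the classical rate $\exp(-2/\sqrt{\kappa_k})$, up to a factor arbitrarily close to one in the exponent, except for some additional products. Their total over the whole sequence is $d$ times a polylogarithmic factor. If the $\kappa_k$ are unknown, a bound of the same form holds for the total work, with an absolute constant in the leading term. No deterministic method can improve the linear dependence on $d$ in general. We apply these results to inexact-Newton methods.

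## 1. INTRODUCTION

An inexact-Newton method [4] for a system $F(x)=0$ in $\mathbb R^n$, with Jacobian $J(x)$, accepts any increment $s_k$ such that

$$(1.1)\qquad |J(x_k)s_k+F(x_k)|\le\theta_k|F(x_k)|.$$

When $J(x_k)$ is symmetric and positive definite, $s_k$ is usually computed by preconditioned conjugate gradients (CG). Suppose that the eigenvalues of $J(x_k)$ lie in $[1,\Lambda]$ and that the preconditioned matrix has condition number $\kappa$. The classical estimate then guarantees (1.1), in the Euclidean norm, after

$$(1.2)\qquad \Big\lceil \tfrac12\sqrt\kappa\,\log\frac{2\sqrt\Lambda}{\theta_k}\Big\rceil$$

Jacobian-vector products. We take the number of these products as the measure of work.

Nash [15], and later Morales and Nocedal [14], used secant updates to carry information from one linear system to the preconditioner of the next. Martínez [13] gave a convergence theory for this practice. He proved that structured least-change secant preconditioners yield superlinear convergence with bounded work per iteration.

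That theory has three limitations. The structure must be rich enough to satisfy the secant equation, at least asymptotically. The preconditioners and their inverses must stay bounded. And nothing is said about the work done before the asymptotic regime begins. The last two points are raised in the conclusions of [13].

In practice a structure usually contains a good preconditioner but no exact one. We ask how many products are lost because we do not know which member is good. We treat families that are linear in a parameter $E\in\mathbb R^d$:

$$(1.3)\qquad P_k(E)=E_1D_{k,1}+\dots+E_dD_{k,d}\approx A_k^{-1},$$

where $A_k$ is the $k$th matrix. This covers the augmented preconditioner $C(x)^{-1}+E$ of [13, §4], with the correction confined to a subspace. It also covers weighted sums of subdomain or multilevel solvers, and approximate inverses with a given sparsity pattern.

Assume that all the $A_k$ have spectrum in $[1,\Lambda]$. Assume also that some $E_*$, with a known bound on its norm, puts the spectrum of each $P_k(E_*)A_k$ in $[1/\kappa_k,1]$. If the $\kappa_k$ are known and $0<\epsilon\le1$, we solve the $k$th system with $m_\epsilon(\kappa_k,\theta_k)$ products, where

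$$(1.4)\qquad m_\epsilon(\kappa,\theta)=\Big\lceil \frac{(1+\epsilon)^2}{2}\sqrt\kappa\,\log\frac{50\sqrt{\kappa\Lambda}}{\epsilon^2\theta}\Big\rceil,$$

apart from an excess whose *sum over all systems* is $\epsilon^{-2}d$ times three logarithms (Theorem 3.1). This excess does not depend on the number of systems, and it depends on the $\kappa_k$ only logarithmically. Thus an unknown parameter costs a polylogarithmic number of products, paid once. If the $\kappa_k$ are unknown, we lose an absolute constant factor in the leading term of the total (Theorem 3.2).

Consecutive matrices need not be close, and the preconditioners that the method uses may be singular or indefinite. A step requires one product with $A_k$, one application of each $D_{k,i}$, a rank-one update of a $d\times d$ matrix, and full orthogonalization.

The closest earlier method is multipreconditioned CG [2] (see also [19]). It searches along all $d$ preconditioned residuals and pays $d$ products per iteration. Flexible CG [17] allows one changing preconditioner, but arbitrary changes can reduce it to steepest descent [11]. The gradient methods of [7, 12] compete with the best scaling in a family, even for nonquadratic functions, with bounds proportional to $\kappa$ instead of $\sqrt\kappa$. Unstructured preconditioners are built in [6, 20], with a number of updates that grows with $n$.

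For a single matrix, the randomized algorithms of [8] find a nearly optimal nonnegative combination of semidefinite matrices. Up to logarithms they use $\kappa^2$ products, or $\kappa^{3/2}$ for diagonal scaling, which is better than our bound when $d$ is very large. Approximation from a linear family in the Frobenius norm is studied in [1]. For a sequence of $K$ systems, bandit methods give an excess of order $K^{2/3}$ for one relaxation parameter [9], and $\sqrt{NK}$ for $N$ configurations [10]. Those methods have cheaper iterations and do not need linearity.

Our update combines the second-order perceptron [3] with the optimistic prediction of [18]. A connection between optimism and acceleration appears in [21]. The dyadic decomposition in Lemma 3.1 is the device of the Rademacher–Menshov theorem.

In §2 we define the iteration and prove its elementary properties. In §3 we prove the two main theorems. In §4 we apply them to inexact-Newton methods. Lower bounds are given in §5 and conclusions in §6.

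## 2. CONJUGATE GRADIENTS WITH AN UPDATED PRECONDITIONER

From here on, $|\cdot|$ is the Euclidean norm or the spectral norm, $\preceq$ is the semidefinite order, and $C$ stands for absolute constants. Arithmetic is exact.

**Assumption 1.** For $k=1,2,\dots$ we are given $b_k\ne0$, $\theta_k\in(0,1)$, and a procedure for multiplying by a symmetric matrix $A_k$ with $I\preceq A_k\preceq\Lambda I$. We are also given a family (1.3) of symmetric matrices with $|P_k(E)|\le|E|$ for all $E$. The numbers $\Lambda$ and $R\ge1$ are known. Before seeing the next system, we must find $x$ with

$$(2.1)\qquad |b_k-A_kx|\le\theta_k|b_k|.$$

The data may depend on our earlier answers.

We call $E$ *admissible* for the first $K$ systems if $|E|\le R$ and $0\prec P_k(E)\preceq A_k^{-1}$ for all $k\le K$. In that case we put

$$\kappa_k(E)=1/\lambda_{\min}(P_k(E)A_k).$$

The bound $|P_k(E)|\le|E|$ is obtained by scaling the $D_{k,i}$, and the bound $P_k(E)\preceq A_k^{-1}$ by scaling $E$. For one system, the best scaling makes $\kappa_1(E)$ the usual condition number. For several systems the scale factor must be common to all of them. The number $R$ will appear only inside logarithms.

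We first describe a *run*, which is one attempt at one system, and we omit the index $k$. Given $\epsilon\in(0,1]$ and a *target* $\kappa\ge1$, define

$$(2.2)\qquad \omega=\exp\frac{2}{(1+\epsilon)\sqrt\kappa},\quad m=m_\epsilon(\kappa,\theta),\quad h=\lceil\log_2(m+1)\rceil,\quad \lambda=\frac{\epsilon}{400h}.$$

Note that $m\ge2$. For $1\le l\le h$, split $\{0,\dots,2^h-1\}$ into consecutive intervals of length $2^l$, called the *blocks of level* $l$. Put

$$c(j,t)=1+\lambda\cdot\#\{\text{blocks containing both } j \text{ and } t\}\in[1,2].$$

Finally, let $[u,v]\in\mathbb R^d$ have the components $u^{\mathsf T}D_iv$. Then $E^{\mathsf T}[u,v]=u^{\mathsf T}P(E)v$ and $|[u,v]|\le|u||v|$.

The information passed from one run to the next is a vector $z\in\mathbb R^d$ and a positive definite matrix $H\in\mathbb R^{d\times d}$.

**Algorithm 2.1.** Let $(z,H)$ be given. Scale $b$ so that $|b|=\epsilon/50$; the answer is scaled back at the end. Set $x=0$, $r=r_0=b$, $\mathcal V=\{0\}$, $w=0$ and $t=1$.

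*Step 1.* Compute

$$(2.3)\qquad S_t=\sum_{\substack{0\le j<t\\ t-j\text{ odd}}}c(j,t)\,\omega^jr_j,\qquad g=\omega^t[r,S_t],$$

$$(2.4)\qquad E=H^{-1}(z+g),\qquad v=P(E)S_t.$$

*Step 2.* If $v\in\mathcal V$, put $p=0$. Otherwise let $p$ be the component of $v$ that is $A$-orthogonal to $\mathcal V$, normalized by $p^{\mathsf T}Ap=1$. Compute

$$y=Ap,\qquad \alpha=p^{\mathsf T}r,\qquad \delta=-\omega^t\alpha\,[y,S_t].$$

Replace $x$ by $x+\alpha p$, $r$ by $r-\alpha y$, $\mathcal V$ by $\mathcal V+\operatorname{span}\{p\}$, and $w$ by $w+\omega^{2t}\alpha^2$.

*Step 3.* Classify the step.

- If $\omega^t|\alpha|>1$, it is *long*, and nothing more is done.
- Otherwise, if $\delta^{\mathsf T}H^{-1}\delta>1$, it is *exploratory*. Replace $H$ by $H+\delta\delta^{\mathsf T}$.
- Otherwise it is *regular*. Replace $H$ by $H+\delta\delta^{\mathsf T}$ and $z$ by $z+g+\delta$. Record $r_t=r$ and increase $t$ by one.

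*Step 4.* If $|r|\le\theta|b|$, stop with success. Otherwise, if $t>m$ or $w>m$, stop with failure. Otherwise go to Step 1.

*Remark.* The stored secant pairs $(p,y)$ suffice for the orthogonalization, so a step uses at most one product with $A$. Besides the $d$ products $D_iS_t$, the $T$th step of a run takes $O(d^2+nd+nT)$ operations, if $H^{-1}$ is maintained by the Sherman–Morrison formula.

The nonzero directions $p$ of a run are $A$-orthonormal, and $r=b-Ax$ is always orthogonal to $\mathcal V$. Let $r^+$ be the residual after Step 2. Then $g+\delta=\omega^t[r^+,S_t]$. Since $v$ belongs to the new $\mathcal V$,

$$(2.5)\qquad E^{\mathsf T}(g+\delta)=\omega^t\,v^{\mathsf T}r^+=0.$$

A run has at most $m$ regular steps. It has at most $m+1$ long steps, since each adds more than $1$ to $w$. It has at most $n$ exploratory steps, since each has $p\ne0$. So every run stops.

Let $\tau$ be the number of regular steps of a run. Define $e_i=r_{i-1}-r_i$ for $1\le i\le\tau$, and $e_{\tau+1}=r_\tau$. These vectors are mutually orthogonal in the scalar product given by $A^{-1}$. With $\eta_i=e_i^{\mathsf T}A^{-1}e_i$ we have

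$$(2.6)\qquad r_j=\sum_{i>j}e_i,\qquad \sum_{i=1}^{\tau+1}\eta_i=b^{\mathsf T}A^{-1}b\le\frac{\epsilon^2}{2500}.$$

We measure the slowness of the run by

$$W=\sum_{i=1}^{\tau+1}\omega^{2i}\eta_i,\qquad W_0=\sum_{i=1}^{\tau}\omega^{2i}\eta_i.$$

**Lemma 2.1.** *Under Assumption 1, every run has the following properties.*

(i) *There are at most $W$ long steps, and $W_0\le m+1$.*

(ii) *If the run fails, then $W\ge m$.*

(iii) *The sum of $|\delta|^2$ over its steps is at most $4m^2\Lambda^2W^2$.*

*Proof.* The sum of $\alpha^2$ over the steps made with $t=i$ equals $\eta_i$ if $i\le\tau$, and is at most $\eta_i$ if $i=\tau+1$. So $w\le W$ throughout, and $W_0$ is the value of $w$ after the last regular step (or $0$ if there is none). A regular step starts with $w\le m$ and adds at most $1$. This proves (i), and also (ii) when the run stops with $w>m$.

In the other case of failure, $\tau=m$ and $|r_m|>\theta\epsilon/50$. Hence $W\ge\omega^{2m}\theta^2\epsilon^2/(2500\Lambda)$. Write $\omega^{2m}=e^a$, so that $a\ge2m/\sqrt\kappa$. By (1.4),

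$$e^a=e^{a/(1+\epsilon)}e^{\epsilon a/(1+\epsilon)}\ge\frac{2500\kappa\Lambda}{\epsilon^4\theta^2}\cdot\frac{\epsilon m}{\sqrt\kappa},$$

and $W\ge m$ follows.

For (iii), (2.6) gives $\omega^{2j}|r_j|^2\le\Lambda W$, so $|S_t|^2\le4m^2\Lambda W$. Also $|y|^2\le\Lambda$. Therefore $|\delta|^2\le4m^2\Lambda^2W\omega^{2t}\alpha^2$. We sum over the steps and use $w\le W$. □

For a fixed $E_*$, we associate with each run the numbers

$$(2.7)\qquad X=\sum_{t=1}^{\tau}\omega^t\,r_t^{\mathsf T}P(E_*)S_t,\qquad V=\sum(E_*^{\mathsf T}\delta)^2,$$

where the second sum is over the exploratory and regular steps.

CG preconditioned by $P(E_*)$ would make every term of $X$ vanish. Our method enforces only the relation (2.5). The next lemma shows that this controls the accumulated value of $X$, for all $E_*$ at once.

**Lemma 2.2.** *Consider finitely many runs, possibly on different systems. Suppose that the first starts from $(z,H)=(0,R^{-2}I)$ and that each of the others starts from the pair left by its predecessor. Let $\mathcal L=\log\det(R^2H)$ for the final $H$, and let $\bar m$ be the largest $m$. Then there are at most $2\mathcal L$ exploratory steps in all, and*

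$$(2.8)\qquad \mathcal L\le2d\log\Big(1+2R\bar m\Lambda\sum W\Big).$$

*Moreover, if $|E_*|\le R$ and $\mu>0$, then*

$$(2.9)\qquad \sum(X-\mu V)\le\mu+\frac{\mathcal L}{2\mu}.$$

*The sums are over the runs.*

*Proof.* Put $q=\delta^{\mathsf T}H^{-1}\delta$. An update of $H$ increases $\log\det H$ by $\log(1+q)$, which exceeds $1/2$ at an exploratory step. This gives the first assertion. Every eigenvalue of the final $R^2H$ is at most $1+R^2\sum|\delta|^2$, so (2.8) follows from Lemma 2.1(iii).

Consider a regular step, and write $N(u)=u^{\mathsf T}H^{-1}u$ for the matrix $H$ before the update. By (2.4) and (2.5),

$$\begin{aligned}N(z+g+\delta)&=N(z+g)+2E^{\mathsf T}\delta+q\\&=N(z+g)-2E^{\mathsf T}g+q\\&=N(z)-N(g)+q.\end{aligned}$$

Here $q\le2\log(1+q)$, because $q\le1$. Enlarging $H$ can only decrease $N$, and the other steps leave $z$ unchanged. Thus the final pair satisfies $z^{\mathsf T}H^{-1}z\le2\mathcal L$.

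By construction, $E_*^{\mathsf T}z=\sum X$ and $E_*^{\mathsf T}HE_*\le1+\sum V$. So, by the Cauchy–Schwarz inequality,

$$\sum X\le\Big(2\mathcal L\big(1+\sum V\big)\Big)^{1/2}\le\mu\Big(1+\sum V\Big)+\frac{\mathcal L}{2\mu}.\qquad\square$$

## 3. COMPARISON WITH THE BEST PRECONDITIONER

We now show that a slow run has a large value of $X-\mu V$. By (2.9), there is then little room for slow runs.

Fix a run and a vector $E_*$ such that $P_*=P(E_*)$ satisfies $0\prec P_*\preceq A^{-1}$. Write $\|u\|^2=u^{\mathsf T}P_*u$. For each block $B$ define

$$Q_B^\pm=\sum_{j\in B,\ j\le\tau}(\pm\omega)^jr_j,\qquad Y=\sum_B\big(\|Q_B^+\|^2+\|Q_B^-\|^2\big).$$

Let $Q^\pm$ correspond to the single block of level $h$, which contains $0,\dots,\tau$.

The difference $\|Q_B^+\|^2-\|Q_B^-\|^2$ equals four times the sum of $\omega^{j+t}r_t^{\mathsf T}P_*r_j$ over the pairs $j<t\le\tau$ in $B$ with $t-j$ odd. Hence, by (2.3) and (2.7),

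$$(3.1)\qquad 4X=\|Q^+\|^2-\|Q^-\|^2+\lambda Y-2\lambda\sum_B\|Q_B^-\|^2.$$

The first two terms will produce the CG rate. The blocks were included in (2.3) to obtain the term $\lambda Y$, which controls $V$.

**Lemma 3.1.** *Under Assumption 1, if $0\prec P_*\preceq A^{-1}$, then $V\le2hY$.*

*Proof.* The nonzero directions $p$ are $A$-orthonormal, and $y=Ap$. So Bessel's inequality gives, for every fixed $u$,

$$(3.2)\qquad \sum_{\text{steps}}(y^{\mathsf T}P_*u)^2\le u^{\mathsf T}P_*AP_*u\le\|u\|^2.$$

Let $\mathcal Q$ be the list of the vectors $(Q_B^+\pm Q_B^-)/2$, two for each block. They are the sums of $\omega^jr_j$ over the even indices and over the odd indices of $B$. By the parallelogram law, $\sum_{u\in\mathcal Q}\|u\|^2=Y/2$.

Consider a step made with counter $t$, so that $t<2^h$ and $t\le\tau+1$. The binary expansion of $t$ splits $\{0,\dots,t-1\}$ into at most $h$ dyadic intervals. A block that contains $t$ and meets one of these intervals contains that interval. So $c(\cdot,t)$ is constant on each of them.

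Every one of these intervals is a block, except for the singleton $\{t-1\}$, which occurs when $t$ is odd. Its contribution $\omega^{t-1}r_{t-1}$ is the even part of the block $\{t-1,t\}$. Therefore $S_t$ is a combination of at most $h$ different members of $\mathcal Q$, with coefficients in $[1,2]$.

If the step is not long, then $\omega^t|\alpha|\le1$, and

$$(E_*^{\mathsf T}\delta)^2\le(y^{\mathsf T}P_*S_t)^2\le4h\sum_{u\in\mathcal Q}(y^{\mathsf T}P_*u)^2.$$

We sum over the steps and apply (3.2). □

**Lemma 3.2.** *Under Assumption 1, let $0<\mu\le\epsilon/(3200h^2)$.*

(i) *If $\kappa^{-1}A^{-1}\preceq P_*\preceq A^{-1}$, where $\kappa$ is the target of the run, then*

$$X-\mu V\ge\frac{\epsilon}{512}W-\frac{\epsilon}{1250}.$$

(ii) *If $0\prec P_*\preceq A^{-1}$, $\epsilon=1$ and $\kappa\ge16$, then $X-\mu V\ge-5m$.*

*Proof.* By Lemma 3.1, $\lambda Y\ge4\mu V$. By (2.6),

$$(3.3)\qquad Q_B^\pm=\sum_{i=1}^{\tau+1}\sigma^\pm_{B,i}\,e_i,\qquad \sigma^\pm_{B,i}=\sum_{j\in B,\ j<i}(\pm\omega)^j.$$

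We claim that, for each $i$ and each level $l$,

$$(3.4)\qquad \sum_{B\text{ of level }l}(\sigma_{B,i}^-)^2\le\tfrac54\,\omega^{2i}.$$

The blocks contained in $\{0,\dots,i-1\}$ consist of pairs $\{j,j+1\}$ with $j$ even and $j\le i-2$. Such a pair contributes $-(\omega-1)\omega^j$. So the numbers $|\sigma^-_{B,i}|$ of these blocks add up to at most $\omega^i/(\omega+1)\le\omega^i/2$. At most one other block of level $l$ meets $\{0,\dots,i-1\}$. Its sum alternates with increasing terms, and so has modulus at most $\omega^i$. This proves (3.4).

(i) Since $\|u\|^2\le u^{\mathsf T}A^{-1}u$, (3.3) and (3.4) give

$$(3.5)\qquad 2\lambda\sum_B\|Q_B^-\|^2\le\tfrac52\lambda hW=\frac{\epsilon}{160}W.$$

For the block of level $h$ we have $\sigma_i^+=(\omega^i-1)/(\omega-1)$ and $|\sigma_i^-|\le(\omega^i+1)/(\omega+1)$. Moreover,

$$\frac{\omega+1}{\omega-1}=\coth\frac1{(1+\epsilon)\sqrt\kappa}\ge(1+\epsilon)\sqrt\kappa.$$

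Using the lower bound on $P_*$ for $Q^+$ and the upper bound for $Q^-$, we get

$$\|Q^+\|^2-\|Q^-\|^2\ge\sum_i\eta_i\,\frac{(1+\epsilon)^2(\omega^i-1)^2-(\omega^i+1)^2}{(\omega+1)^2}.$$

The numerator is at least $2\epsilon\omega^{2i}-10\omega^i\ge\epsilon\omega^{2i}-25/\epsilon$. The denominator lies in $[4,71]$, because $1<\omega<e^2$. So, by (2.6),

$$(3.6)\qquad \|Q^+\|^2-\|Q^-\|^2\ge\frac{\epsilon}{71}W-\frac{7\epsilon}{2500}.$$

Since $1/71-1/160>1/128$, assertion (i) follows from (3.1), (3.5) and (3.6).

(ii) Put $\xi=\omega^{2\tau+2}\|r_\tau\|^2$. We separate the term $i=\tau+1$ in (3.3) and use (3.4). This shows that the blocks of each level satisfy $\sum\|Q_B^-\|^2\le\frac52(W_0+\xi)$. Thus, by (3.1),

$$(3.7)\qquad 4X\ge\|Q^+\|^2+\lambda Y-3(W_0+\xi).$$

On the other hand,

$$\omega^{\tau+1}r_\tau=(\omega-1)Q^++r_\tau-\sum_{i\le\tau}(\omega^i-1)e_i.$$

Therefore $\xi\le3\big((\omega-1)^2\|Q^+\|^2+\|r_\tau\|^2+W_0\big)$. Now $\omega-1\le e^{1/4}-1<1/3$, and $\|r_\tau\|^2\le1/2500$ by (2.6). Hence $3\xi\le\|Q^+\|^2+9W_0+1$, and (3.7) gives $4X\ge\lambda Y-12W_0-1$. Finally, we use $W_0\le m+1$ and $m\ge2$. □

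We first treat the case in which a target $\kappa_k\ge1$ is supplied with each system. We write $T_k$ for the number of steps spent on the $k$th system, over all its runs. It is an upper bound for the number of products with $A_k$.

**Algorithm 3.1.** Fix $\epsilon\in(0,1]$ and set $(z,H)=(0,R^{-2}I)$. For $k=1,2,\dots$ do the following.

*Step 1.* Apply Algorithm 2.1 to the $k$th system with target $\kappa_k$.

*Step 2.* If the run failed, repeat Step 1 with the updated $(z,H)$.

*Step 3.* If all the steps of the successful run were regular, restore $(z,H)$ to its value at the start of that run.

**Theorem 3.1.** *Let Assumption 1 hold. Suppose that some $E_*$ is admissible for the first $K$ systems and satisfies $\kappa_k(E_*)\le\kappa_k$ for $k\le K$. Put $m_k=m_\epsilon(\kappa_k,\theta_k)$ and $\bar m=\max_{k\le K}m_k$. Then Algorithm 3.1 achieves (2.1) for these systems, and*

$$(3.8)\qquad \sum_{k=1}^K\max\{T_k-m_k,0\}\le\Xi(\bar m):=\frac{C\,d}{\epsilon^2}\,(\log\bar m)^2\,\log\frac{dR\Lambda\bar m}{\epsilon}.$$

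*Proof.* Consider any finite initial segment of the runs made on the first $K$ systems. Call a run *kept* if Step 3 did not undo it. The kept runs satisfy the hypotheses of Lemma 2.2. Let $\overline W$ be the sum of their values of $W$. Put $\bar h=\lceil\log_2(\bar m+1)\rceil$ and $\mu=\epsilon/(3200\bar h^2)$.

A kept run has failed, or has a long step, or has an exploratory step. In the first two cases $W\ge1$, by Lemma 2.1. So there are at most $\overline W+2\mathcal L$ kept runs. By Lemma 3.2(i) and (2.9),

$$\frac{\epsilon}{512}\overline W-\frac{\epsilon}{1250}(\overline W+2\mathcal L)\le\mu+\frac{\mathcal L}{2\mu}.$$

Thus $U=\overline W+\mathcal L$ is at most $C\epsilon^{-2}\bar h^2(1+\mathcal L)$. By (2.8),

$$U\le a_1\big(1+\log(1+a_2U)\big),\qquad a_1=C\epsilon^{-2}d\bar h^2\ge1,\quad a_2=2R\bar m\Lambda.$$

Since $\log(1+a_2U)\le\log(2a_1a_2)+U/(2a_1)$, we obtain

$$(3.9)\qquad U\le2a_1\big(1+\log(2a_1a_2)\big).$$

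This bound does not depend on the segment, and each failed run has $W\ge1$. So only finitely many runs fail, and all $K$ systems are solved.

It remains to count the steps. The successful run on the $k$th system has at most $m_k$ regular steps. All other steps belong to kept runs. By Lemmas 2.1 and 2.2, they consist of at most $\overline W$ regular steps of failed runs, at most $\overline W$ long steps, and at most $2\mathcal L$ exploratory steps. So the left side of (3.8) is at most $2U$, and (3.9) completes the proof. □

The next algorithm needs no information about the quality of the family.

**Algorithm 3.2.** Set $\epsilon=1$ and $(z,H)=(0,R^{-2}I)$. For $k=1,2,\dots$, apply Algorithm 2.1 to the $k$th system with the targets $16,64,256,\dots$ until a run succeeds. Keep all the updates of $(z,H)$.

**Theorem 3.2.** *Let Assumption 1 hold, and suppose that an admissible vector for the first $K$ systems exists. Put $\theta_{\min}=\min_{k\le K}\theta_k$. Then Algorithm 3.2 achieves (2.1) for these systems, and for every admissible $E_*$,*

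$$(3.10)\qquad \sum_{k=1}^KT_k\le C\sum_{k=1}^K\sqrt{\kappa_k(E_*)}\,\log\frac{2\kappa_k(E_*)\Lambda}{\theta_k}+C\,d\,\log^3\frac{2dR\Lambda}{\theta_{\min}}.$$

*Proof.* Put $L=\sum_km_1(\kappa_k(E_*),\theta_k)$. This is at most a constant times the first sum on the right of (3.10), and $L\ge K$. As before, we consider a finite initial segment of the runs. By (1.4),

$$(3.11)\qquad \tfrac32\,m_1(\kappa,\theta)\le m_1(4\kappa,\theta)\le3\,m_1(\kappa,\theta).$$

Call a run on the $k$th system *valid* if its target is at least $\kappa_k(E_*)$. We use three sums of the numbers $m$:

- $M$ is the sum over all the runs;
- $M_1$ is the sum over the invalid runs and the first valid run of each system;
- $M_2$ is the sum over the failed valid runs.

The first valid target is at most $16\kappa_k(E_*)$, so (3.11) gives $M_1\le27L$. Every run not counted in $M_1$ follows a failed valid run on the same system. So $M\le M_1+3M_2$.

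Let $\bar h\le C\log M$ be the largest $h$, and put $\mu=1/(3200\bar h^2)$. By Lemmas 3.2 and 2.1(ii), the number $X-\mu V$ is at least $m/1024$ for a failed valid run. It is at least $-1$ for a successful valid run, and at least $-5m$ for an invalid run. Hence (2.9) gives

$$M_2/1024\le K+5M_1+\mu+\mathcal L/(2\mu).$$

Consequently $U=M+\mathcal L$ satisfies

$$(3.12)\qquad U\le CL+C(1+\mathcal L)\log^2M.$$

In every run $\sqrt\kappa\le m\le M$. So, by (1.4) and (2.6),

$$W\le\omega^{2m+2}\le e\,\big(50M\sqrt\Lambda/\theta_{\min}\big)^4.$$

There are at most $M$ runs, so (2.8) yields $\mathcal L\le Cd\log(R\Lambda M/\theta_{\min})$. Now (3.12) becomes

$$U\le CL+Cd\log^3(R\Lambda U/\theta_{\min}).$$

For each constant $C_1$ there is a constant $C_2$ such that $C_1d\log^3U\le U/2+C_2d\log^3(2d)$ for all $U,d\ge1$. Therefore

$$U\le CL+Cd\log^3(2dR\Lambda/\theta_{\min}).$$

This bound does not depend on the segment, so all $K$ systems are solved. A run has at most $2m+1$ regular and long steps. Thus the total number of steps is at most $3M+2\mathcal L\le3U$. □

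## 4. APPLICATION TO INEXACT-NEWTON METHODS

We return to $F(x)=0$, with a structure $P(x,E)$ that may be recomputed at each point. For example, $P(x,E)=E_1C(x)^{-1}+\sum_{i\ge2}E_iD_i$, where $C(x)$ is an incomplete Cholesky preconditioner.

**Assumption 2.** The set $\Omega\subset\mathbb R^n$ is open and convex, and $F\in C^1(\Omega)$. For all $x\in\Omega$, $J(x)$ is symmetric and $I\preceq J(x)\preceq\Lambda I$. The matrix $P(x,E)$ is symmetric and linear in $E\in\mathbb R^d$, with $|P(x,E)|\le|E|$. There is $E_*$ with $|E_*|\le R$ such that

$$\kappa^{-1}J(x)^{-1}\preceq P(x,E_*)\preceq J(x)^{-1}\qquad\text{for all }x\in\Omega.$$

The numbers $\Lambda$, $\kappa$ and $R\ge1$ are known.

If the spectral radius of $I-P(x,E)J(x)$ is at most $r_*<1$ on $\Omega$, the last inequalities hold with $E_*=E/(1+r_*)$ and $\kappa=(1+r_*)/(1-r_*)$. In the terminology of [13], the ideal parameter $r_*$ need not be null.

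**Theorem 4.1.** *Let Assumption 2 hold and fix $\theta\in(0,1)$. Let $(x_k)$ be any sequence in $\Omega$ with $F(x_k)\neq0$, generated, for instance, by a line search. Compute $s_k$ by Algorithm 3.1, with $A_k=J(x_k)$, $b_k=-F(x_k)$, $P_k=P(x_k,\cdot)$, $\theta_k=\theta$ and $\kappa_k=\kappa$. Put $m=m_\epsilon(\kappa,\theta)$. Then (1.1) holds for all $k$, and*

$$\sum_k\max\{T_k-m,0\}\le\Xi(m).$$

*In particular, $T_k\le m$ for all but at most $\Xi(m)$ indices $k$.*

*Proof.* Theorem 3.1 applies for every $K$, and its bound does not depend on $K$. □

This is a nonasymptotic statement of bounded work per iteration. It needs no good initial point, no good initial preconditioner and no safeguard. With forcing terms that tend to zero, we obtain quadratic convergence.

**Theorem 4.2.** *Let Assumption 2 hold, let $J$ be Lipschitz on $\Omega$ with constant $\gamma$, and put $\beta=1+2\gamma$. Write $F_k=F(x_k)$. Suppose that $0<\varrho<|F_0|\le1/(4\beta)$ and that $\Omega$ contains the closed ball of radius $4|F_0|$ about $x_0$. Let $x_{k+1}=x_k+s_k$, where $s_k$ is computed as in Theorem 4.1 but with*

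$$\theta_k=\max\{|F_k|,\ \varrho/(2|F_k|)\}.$$

*Stop at the first $K$ with $|F_K|\le\varrho$. Then $K\le1+\log_2\log_2(1/\varrho)$, and the total number of Jacobian-vector products is at most*

$$\frac{(1+\epsilon)^2}{2}\sqrt\kappa\,\Big(\log\frac1\varrho+K\log\frac{50\beta\sqrt{\kappa\Lambda}}{\epsilon^2}\Big)+K+\Xi\big(m_\epsilon(\kappa,\varrho)\big).$$

*Proof.* While $\varrho<|F_k|\le|F_0|$, we have $\varrho<\theta_k\le1/2$ and $|s_k|\le2|F_k|$. If $x_k$ and $x_{k+1}$ lie in the ball, Taylor's formula gives

$$(4.1)\qquad |F_{k+1}|\le\theta_k|F_k|+2\gamma|F_k|^2\le\min\{\beta\theta_k|F_k|,\ \varrho/2+\beta|F_k|^2\}.$$

So either $|F_{k+1}|\le\varrho$ or $|F_{k+1}|\le2\beta|F_k|^2\le|F_k|/2$. By induction, the iterates stay in the ball and $2\beta|F_k|\le2^{-2^k}$ for $k<K$. This gives the bound on $K$.

By (4.1), $\log(1/\theta_k)\le\log\beta+\log(|F_k|/|F_{k+1}|)$ for $k<K-1$. By definition, $\log(1/\theta_{K-1})\le\log(2|F_{K-1}|/\varrho)$. Adding these inequalities, we get

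$$\sum_{k<K}\log(1/\theta_k)\le\log(1/\varrho)+K\log\beta.$$

The result follows from (1.4) and Theorem 3.1. □

Up to the factor $(1+\epsilon)^2$, the leading term is that of (1.2) for a single linear system whose preconditioner $P(x,E_*)$ is known in advance.

## 5. LOWER BOUNDS

In this section a *method* is any deterministic procedure that accesses the matrices only through products. The following lemma is classical [16, §7.2], and we include a proof of the form that we need. For randomized methods, see [5].

**Lemma 5.1.** *Let $\Lambda>1$ and $\theta\in(0,1)$, and let $n$ be sufficiently large in terms of $\Lambda$ and $\theta$. Let $b$ be a unit vector. Suppose that a method achieves $|b-Ax|\le\theta$ whenever $A$ is symmetric and $I\preceq A\preceq\Lambda I$. Then for some such $A$ it uses at least $\frac12(\sqrt\Lambda-1)\log(1/\theta)-1$ products.*

*Proof.* Put $\rho=(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$, so that $\log(1/\rho)\le2/(\sqrt\Lambda-1)$. It suffices to show that $q$ products are not enough when $\rho^{q+1}>\theta$ and $n\ge2q+3$.

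Let $\zeta_0,\dots,\zeta_{q+1}$ be the extreme points of the Chebyshev polynomial of degree $q+1$ for $[1,\Lambda]$. Let $\ell_i$ be the corresponding Lagrange polynomials. The modulus of the Chebyshev polynomial at $0$ is $\Gamma=\sum|\ell_i(0)|\le\rho^{-q-1}$.

Let $G$ be the Jacobi matrix of order $q+2$ whose spectral measure at the first coordinate vector $f$ has mass $|\ell_i(0)|/\Gamma$ at $\zeta_i$. Let $\pi$ have degree at most $q+1$, with $\pi(0)=1$. The Cauchy–Schwarz inequality, applied to $1=\sum\ell_i(0)\pi(\zeta_i)$, gives $|\pi(G)f|\ge1/\Gamma>\theta$.

Let $v_1,\dots,v_q$ be the queries and let $v_{q+1}=x$ be the output. Put $u_1=b$. After $v_i$ is chosen, take a unit vector $u_{i+1}$ orthogonal to $u_1,\dots,u_i,v_1,\dots,v_i$. Let $Z$ have the columns $u_1,\dots,u_{q+2}$, and put $A=ZGZ^{\mathsf T}+I-ZZ^{\mathsf T}$.

Since $G$ is tridiagonal, $Av_i$ is determined by $v_i$ and $u_1,\dots,u_{i+1}$. So the construction is consistent. The last component of $Z^{\mathsf T}x$ vanishes. Hence $Z^{\mathsf T}(b-Ax)=\pi(G)f$ for some $\pi$ as above, and $|b-Ax|>\theta$. □

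**Theorem 5.1.** *Consider methods that achieve (2.1) for all data satisfying the hypotheses of Theorem 3.1.*

(i) *Let $\kappa>1$, $\theta\in(0,1)$, $d=1$, and let $n$ be sufficiently large. For every such method there are data with $\kappa_k=\kappa$ and $\theta_k=\theta$ on which each system takes at least $\frac12(\sqrt\kappa-1)\log(1/\theta)-1$ products.*

(ii) *For every $C_0\ge1$ and $\epsilon\in(0,1]$ there are $\Lambda$, $n$ and $c_0>0$ with the following property. For every $K$ and every such method, there are $K$ systems with $d=Kn(n+1)/2$, $R=\sqrt d$, $\kappa_k=1$ and $\theta_k=1/2$, on which the method uses at least $C_0\sum_km_k+c_0d$ products.*

*Proof.* (i) Take $\Lambda=\kappa$, $P_k(E)=EI$ and $E_*=1/\kappa$. Apply Lemma 5.1 to each system in turn.

(ii) The number $m=m_\epsilon(1,1/2)$ grows logarithmically with $\Lambda$. Choose $\Lambda$ with $\frac12(\sqrt\Lambda-1)\log2-1\ge C_0m+1$, and then choose $n$ as in Lemma 5.1.

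Let $E$ be a list of $K$ symmetric $n\times n$ matrices, with the Frobenius norm, and let $P_k(E)$ be its $k$th member. Whatever the matrices $A_k$ are, $E_*=(A_1^{-1},\dots,A_K^{-1})$ is admissible and has $\kappa_k(E_*)=1$. By Lemma 5.1, the $A_k$ can be chosen in turn so that each system takes at least $C_0m+1$ products. So we may take $c_0=2/(n(n+1))$. □

Thus, for deterministic methods, the coefficient $\frac12$ of $\sqrt\kappa\log(1/\theta)$ in (1.4) cannot be lowered. In the worst case, the dependence on $d$ in (3.8) and (3.10) is optimal up to logarithms.

## 6. CONCLUSIONS

Martínez [13] argued that the linear systems of an inexact-Newton method should not be treated in isolation. For symmetric positive definite systems and linear families of preconditioners, our results measure what can be gained by passing information between them. The inner iteration runs at essentially the classical CG rate of the best admissible member of the family. The price of not knowing that member is paid once, and it is about $d$ products, up to logarithms and the factor $\epsilon^{-2}$. No member has to satisfy a secant equation.

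The results count products in exact arithmetic. The method stores its search directions and a $d\times d$ matrix, and the constants in the proofs are large. So it is best suited to problems where products are expensive and $d$ is moderate, or where the sequence is long. We have made no numerical experiments. Unlike [13], we do not obtain superlinear convergence and bounded work simultaneously: Theorem 4.1 gives the second and Theorem 4.2 the first.

Several questions remain. Theorem 5.1(ii) uses $\kappa_k=1$, and the additive term might be smaller when all the $\kappa_k$ are large. It would be useful to let the scale of the best preconditioner vary freely from one system to the next. Finally, the proofs use linearity and symmetry in an essential way. They do not cover nonlinear parametrizations, such as the entries of an incomplete factorization, or nonsymmetric Jacobians.
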